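# Finite Termination of a Parameter-Free Subgradient Method for System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how quickly a subgradient algorithm can learn a linear time-invariant system of order $n$ when an adversary disturbs each transition with probability $p$. Yalcin, Kim and Lavaei proved linear convergence after a burn-in period, for step sizes that use the true system or the optimal objective value. We give a randomized subgradient method that needs no information about the system or the adversary, has the same cost per measurement, and terminates finitely. In exact arithmetic and with high probability, its estimate equals the true matrix at all times after $\tilde{\mathcal O}\big(\kappa^2/(p(1-p)^2)\big)$ measurements, where $\kappa$ is the ratio of disturbance size to excitation. The bound involves no target accuracy, initial error or stability margin. We prove that it is optimal among all estimators up to logarithmic factors. Finally, we show that finite termination is also possible with $\mathcal O(n^2)$ operations per measurement.

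## 1 Introduction

The controller of a power grid or a vehicle relies on a model, and that model must often be learned while the system runs. For this *system identification* problem, least squares is well understood under independent zero-mean noise (Simchowitz et al., 2018). It can fail when an adversary biases the disturbances.

Non-smooth estimators can recover the system exactly when some transitions are undisturbed. Feng and Lavaei (2021) studied them through a null space property. Yalcin et al. (2024) and Zhang et al. (2025) allowed any attack probability $p<1$, provided that the attack directions are unbiased. Kim and Lavaei (2025a, 2026) allowed arbitrary directions when $p<1/2$. For independent regression data, Diakonikolas et al. (2021) combined $\ell_1$ minimization with a rescaling of the samples. These works leave the computation of the minimizer to a solver.

Yalcin, Kim and Lavaei (2025), abbreviated YKL, replaced the solver by one subgradient step per measurement. They proved linear convergence for the best and Polyak step sizes, which need the true matrix or its objective value. For constant and diminishing step sizes they obtained the rate $T^{-1/2}$. Kim and Lavaei (2025b) developed a stochastic version for partially observed systems, whose exponential rate also needs prior information. Geometrically decaying steps converge linearly when tuned to the problem constants (Jeong et al., 2024; Kim, 2025). None of these iterations is guaranteed to reach the true system.

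***We establish two results.***

1. A subgradient method whose only input is the confidence level *reaches the true matrix exactly* after $\tilde{\mathcal O}\big(\kappa^2/(p(1-p)^2)\big)$ measurements (Theorem 4). The theorem also covers $\|\bar A\|_2=1$ and biased attack directions.
2. This time is *optimal up to logarithmic factors*, even among estimators with unlimited computation (Theorem 5).

The method uses subgradient steps to certify that particular measurements were attacked. It removes them from a pool, and eventually interpolates $n$ undisturbed measurements drawn from that pool.

Several ingredients are known. Restarting under sharpness follows Yang and Lin (2018). Drawing discrete conclusions from approximate solutions is the idea behind variable fixing (Tardos, 1986; Cole et al., 2023) and safe screening (Wang et al., 2013). Progress through random subproblems follows Clarkson (1995). Our selection of measurements is related to online row sampling (Cohen et al., 2016), and we compress the outputs as in Johnson and Lindenstrauss (1984).

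**Notation:** $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. For $M\succ0$, let $\|z\|_M^2=z^\top Mz$. Let $u(z)=z/\|z\|$, with $u(0)=0$. The letter $C$ denotes a sufficiently large universal constant, and $\tilde{\mathcal O}$ hides logarithmic factors. Arithmetic is exact. A square root, a comparison, or a uniform or Gaussian draw counts as one operation. The algorithm's draws are independent of the trajectory.

## 2 Non-smooth Estimator and Disturbance Model

We observe one trajectory of
$$x_{t+1}=\bar Ax_t+\bar d_t,\qquad t=0,1,\dots,$$
where $\bar A\in\mathbb R^{n\times n}$ and the disturbances are unknown. The non-smooth estimator minimizes $f_T(A)=\sum_{t<T}\|x_{t+1}-Ax_t\|$. Let $\mathcal F_t$ be generated by $x_0,\dots,x_t$.

**Assumption 1 (Sparsity).** $\mathbb P(\bar d_t\ne0\mid\mathcal F_t)=p\in(0,1)$.

**Assumption 2 (Excitation).** $\mathbb E[x_{t+1}x_{t+1}^\top\mid\mathcal F_t,\bar d_t\neq0]\succeq\lambda^2I$ for some $\lambda>0$.

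**Assumption 3 (Non-expansiveness).** $\rho:=\|\bar A\|_2\le1$.

**Assumption 4 (Lengths and directions).** We have $\mathbb E e^{\|x_0\|^2/\sigma^2}\le2$ and $\mathbb E[e^{\|\bar d_t\|^2/\sigma^2}\mid\mathcal F_t,\bar d_t\ne0]\le2$. Moreover, for some margin $\alpha>0$,
$$\big\|\mathbb E[u(\bar d_t)\mid\mathcal F_t]\big\|\le1-p-\alpha. \tag{1}$$

Set $\kappa=\sigma/\lambda$. Taking traces and expectations in Assumption 2 at $t=0$ gives $n\lambda^2\le4\sigma^2$. Hence
$$n\le4\kappa^2. \tag{2}$$

**Remark.** The model of YKL, with the attack probability read conditionally on the past, is the case $\rho<1$ and $\alpha=1-p$. As in their bound on $\sum_t\|x_t\|$, the parameter $\sigma$ controls the lengths of $x_0$ and $\bar d_t$. If $p<1/2$, then (1) holds with $\alpha=1-2p$ for arbitrary directions.

The main result of YKL is that the best and Polyak step sizes reach error $\epsilon$ after
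$$\tilde{\mathcal O}\!\left(n^2\max\left\{\frac{\kappa^{10}}{(1-p)^2(1-\rho)^3},\frac{\kappa^4}{p(1-p)}\right\}\right)+\mathcal O\!\left(\frac{\kappa^{10}\log(D/\epsilon)}{p^2(1-p)^2(1-\rho)^2}\right) \tag{3}$$
measurements. The first term is the burn-in period, and $D$ is the error at its end. For arbitrary directions, in a closely related model, Kim and Lavaei (2026, Lemma 4) show that the exact $\ell_1$ minimizer is $\bar A$ after $\tilde{\mathcal O}\big(\kappa^{10}/(p(1-2p)^2(1-\rho)^2)\big)$ measurements, in our notation.

## 3 Subgradient Method

We first solve a fixed sharp problem exactly. We then construct such a problem from the trajectory, and finally remove the need to know any parameter.

### 3.1 Subgradient Method with Pruning

Consider data $(z_t,y_t)\in\mathbb R^n\times\mathbb R^k$, $t=1,\dots,N$, with $k\le n$. Let $F(X)=\sum_t\|y_t-Xz_t\|$. We call the problem *sharp at* $\bar X$ if
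$$\sum_tz_tz_t^\top\preceq I,\qquad F(X)-F(\bar X)\ge\|X-\bar X\|_F\quad\text{for all }X. \tag{4}$$
This condition allows most of the equations $y_t=\bar Xz_t$ to be violated, by arbitrarily large or small amounts.

Fix $L\ge\max\{1,\log(2N)\}$. Put $\chi=N\max_t\|z_t\|$ and $K=\lceil256\chi^2L\rceil$. The routine $\mathrm{Descend}(X,r)$ starts at $X_1=X$ and iterates
$$X_{j+1}=\operatorname{Proj}\Big(X_j+\frac{rN}{\chi\sqrt K}\,u(y_t-X_jz_t)z_t^\top\Big).$$
Here $t$ is a fresh uniform index, and the projection is onto the Frobenius ball of radius $r$ around $X$. The routine returns the average of $X_1,\dots,X_K$.

For an index set $B$, let $Z_B$ and $Y_B$ have columns $z_t$ and $y_t$, $t\in B$.

> **Algorithm 1.** Start with the pool $S=\{1,\dots,N\}$. Perform $\lceil8n\log_2N+32L\rceil$ rounds, stopping early if the pool does not span $\mathbb R^n$.
>
> (i) Draw $B\subseteq S$ of size $n$ with probability proportional to $\det(Z_B)^2$. Set $X_B=Y_BZ_B^{-1}$. If $F(X_B)=0$, return $B$.
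>
> (ii) Let $r_1<\dots<r_q$ be the positive values of $2N^2\|y_t-X_Bz_t\|$, $t\le N$. Say that $r$ *passes* if $F(X_B)-F(\mathrm{Descend}(X_B,r))\le r/2$. Bisect the index interval $[0,q]$: a passing midpoint replaces the upper end, and a failing one replaces the lower end. When the ends are adjacent, let $r$ be the radius at the upper end.
>
> (iii) Starting from $X=X_B$, repeat $2\lceil\log_2(2N)\rceil$ times: $X\leftarrow\mathrm{Descend}(X,r)$, then $r\leftarrow r/4$.
>
> (iv) Delete from $S$ every $t$ with $\|y_t-Xz_t\|>r$.
>
> Return the drawn set $B$ with the smallest $F(X_B)$.

The objective always contains all $N$ terms; only the pool shrinks. Step (ii) finds the scale of the current error without using $F(\bar X)$. Step (iii) then reduces the error far enough to expose the worst equation in $B$.

**Theorem 1.** *Under (4), Algorithm 1 returns $B$ with $X_B=\bar X$ with probability at least $1-\mathcal O(nL^2)e^{-L}$. It uses $\mathcal O(n\chi^2L^3)$ subgradient steps and $\mathcal O(Nn^3L^2+\chi^2n^2kL^3)$ operations.*

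These counts do not depend on the values $y_t$. The proof is in Appendix B.

### 3.2 Subgradient Method with Rescaled Measurements

Large states can dominate $f_T$, which is how $1-\rho$ enters (3). We therefore keep only the states that leave a growing ellipsoid, and rescale them to a common size. The next procedure processes a block of $m\ge\max\{n,2\}$ transitions. It takes a guess $a\le1/2$ for the margin and an operation limit $W_m$.

> **Algorithm 2.** Set $L=\lceil12\log(m/\delta)\rceil$, $\tau=a^2/(200L)$ and $s=m^{-2}\max_{t<m}\|x_t\|$.
>
> (i) Abandon if $s=0$. Otherwise set $M_m=s^2I$, and for $m\le t<2m$ compute
> $$w_t=\begin{cases}\sqrt\tau/\|x_t\|_{M_t^{-1}}&\text{if }\|x_t\|_{M_t^{-1}}\ge1,\\0&\text{otherwise,}\end{cases}\qquad v_t=w_tx_t,\qquad M_{t+1}=M_t+v_tv_t^\top.$$
>
> (ii) Abandon unless $M_{2m}\succ100ns^2I$. Factor $M_{2m}=RR^\top$.
>
> (iii) Let $k=\min\{n,\lceil18L/a^2\rceil\}$. If $k=n$, set $\Pi=I$. Otherwise draw $\Pi\in\mathbb R^{k\times n}$ with independent $\mathcal N(0,1/k)$ entries.
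>
> (iv) Run Algorithm 1 on the $N$ pairs $z_t=R^{-1}v_t$, $y_t=w_t\Pi x_{t+1}$ with $w_t>0$. Abandon if it exceeds $W_m$ operations or returns no set.
>
> (v) Return the solution $A$ of $Ax_t=x_{t+1}$, $t\in B$.

For every conservative guess, the test in Step (ii) is an observable substitute for the burn-in period.

**Theorem 2.** *Suppose that Assumption 1 and (1) hold, and that $a\le\alpha/2$. With probability at least $1-\mathcal O(m^3)e^{-L}$, either Algorithm 2 abandons in Steps (i)–(ii), or the problem in Step (iv) is sharp at $\bar X=\Pi\bar AR$.*

Excitation and the bounds on the states are needed only to show that the test is passed.

**Theorem 3.** *Suppose that Assumptions 1–4 hold and $m\ge C\kappa^2L^3/(pa^2)$. With probability at least $1-\mathcal O(m^3)e^{-L}$, Algorithm 2 reaches Step (iv) with $N\le nL/\tau$.*

The proofs are in Appendices C and D.

### 3.3 Subgradient Method with Unknown Parameters

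Guesses that are too small may abandon, but they are unlikely to return a wrong matrix. We therefore try all dyadic guesses and use the smallest one that finishes.

> **Algorithm 3.** Given $\delta\in(0,1)$, initialize the estimate at $0$. For each power of two $m\ge\max\{n,2\}$:
>
> (i) During times $2m,\dots,4m-1$, run Algorithm 2 for $a=\frac12,\frac14,\dots,\frac1m$, with $W_m=m^2n^2/\log_2m$.
>
> (ii) At time $4m$, adopt the matrix returned by the smallest guess that did not abandon, if there is one.

Let $\hat A^{(T)}$ be the estimate at time $T$. The following is our main result.

**Theorem 4.** *Algorithm 3 uses $\mathcal O(Tn^2)$ operations at time $T$. Under Assumptions 1–4, with probability at least $1-\delta$,*
$$\hat A^{(T)}=\bar A\qquad\text{for all}\quad T\ge\frac{C\kappa^2}{p\,\alpha^2}\log^4\!\left(\frac{\kappa}{p\alpha\delta}\right).$$
*Here $\alpha=1-p$ in the model of YKL, and one may take $\alpha=1-2p$ for arbitrary directions with $p<1/2$.*

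The convergence term of (3) has disappeared. Up to logarithms, the remaining term is smaller than the burn-in period in (3) by a factor of order at least $n^2\kappa^2$. The next theorem shows that little more is possible. Its condition on $\kappa$ differs from the necessary condition (2) only by a constant.

**Theorem 5.** *Let $n\ge2$, $\kappa^2\ge16n$, $p\in(0,1)$ and $\delta<1/4$. There are two systems satisfying Assumptions 1–4 with these parameters, $\alpha=1-p$ and $\rho\le1/2$, such that any estimator that recovers each of them from $x_0,\dots,x_T$ with probability at least $1-\delta$ needs*
$$T\ge\frac{\kappa^2}{800\,p(1-p)^2}\log\frac1{4\delta}.$$

Appendices E and F contain the proofs.

## 4 Time Complexity Analysis

The budget $\mathcal O(Tn^2)$ is the cost of one subgradient of $f_T$. A longer waiting time allows us to reduce it to the cost of recursive least squares.

**Corollary 6.** *Set $W_m=mn^2$ and process the blocks in order at $\mathcal O(n^2)$ operations per measurement, updating the estimate whenever a block is finished. Under Assumptions 1–4, with probability at least $1-\delta$, the estimate equals $\bar A$ at all times after*
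$$\tilde{\mathcal O}\!\left(\frac{\kappa^2}{p\alpha^2}+\frac{n^2\min\{n,\alpha^{-2}\}}{\alpha^2}\right).$$

The table compares the guarantees for fixed $p$, fixed $\rho<1$, $\alpha=1-p$ and $\kappa^2=\Theta(n)$. This regime includes isotropic Gaussian attacks. Logarithmic factors, including $\log(D/\epsilon)$, are omitted.

| Method | Required knowledge | Error | Measurements | Cost at time $T$ | Total cost |
|---|---|---|---|---|---|
| YKL | $\bar A$ or $f_T(\bar A)$ | $\epsilon$ | $n^7$ | $Tn^2$ | $n^{16}$ |
| Theorem 4 | none | $0$ | $n$ | $Tn^2$ | $n^4$ |
| Corollary 6 | none | $0$ | $n^2$ | $n^2$ | $n^4$ |

## 5 Conclusion

Subgradient steps, combined with rescaling and interpolation, identify an attacked linear system exactly and without tuning, in a nearly optimal number of measurements. The guarantee concerns a new algorithm in exact arithmetic. We have not optimized its constants or tested it numerically. It remains open whether the optimal time is attainable with $\mathcal O(n^2)$ operations per measurement. The question of YKL about backtracking for their original iteration is not addressed here.

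# Appendix

## A Concentration Inequalities

The first lemma is a matrix Chernoff bound with a changing normalization. Goranci et al. (2026) developed a Freedman inequality of this kind. We prove the one-sided form that we need.

**Lemma 7.** *Let $0\prec M_0\preceq M_1\preceq\cdots$ be $n\times n$ matrices adapted to $(\mathcal G_t)$. Let $V_t$ be $\mathcal G_{t+1}$-measurable with $0\preceq V_t\preceq\tau M_t$, and put $\bar V_t=\mathbb E[V_t\mid\mathcal G_t]$. With probability at least $1-n(m+1)^2e^{-L}$,*
$$\sum_{t<T}V_t\succeq\frac12\sum_{t<T}\bar V_t-\tau LM_T\qquad\text{for all }T\le m.$$

*Proof.* Define
$$D_t=\frac1\tau\sum_{i<t}\Big(\frac{\bar V_i}2-V_i\Big),\qquad X_t=M_t^{-1/2}D_tM_t^{-1/2},\qquad X_t'=M_t^{-1/2}D_{t+1}M_t^{-1/2}.$$
Conditionally on $\mathcal G_t$, we have $X_t'=X_t+\frac12\mathbb EU-U$ with $0\preceq U\preceq I$. Also $\log\mathbb Ee^{-U}\preceq\mathbb Ee^{-U}-I\preceq-\frac12\mathbb EU$. For fixed symmetric $H$ and random symmetric $V$, Lieb's theorem gives $\mathbb E\operatorname{tr}e^{H+V}\le\operatorname{tr}e^{H+\log\mathbb Ee^V}$ (Tropp, 2012, Corollary 3.3). Hence $\mathbb E\operatorname{tr}e^{X_t'}\le\mathbb E\operatorname{tr}e^{X_t}$.

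Next, $X_{t+1}=QX_t'Q^\top$, where $Q=M_{t+1}^{-1/2}M_t^{1/2}$ is an invertible contraction. The Courant–Fischer theorem gives $\lambda_i(X_{t+1})\le\max\{\lambda_i(X_t'),0\}$ for the ordered eigenvalues. Thus $\operatorname{tr}e^{X_{t+1}}\le\operatorname{tr}e^{X_t'}+n$, and so $\mathbb E\operatorname{tr}e^{X_T}\le n(T+1)$. Markov's inequality and a union bound give $X_T\preceq LI$ for all $T\le m$ with the stated probability. ∎

The second lemma is a standard inequality in the style of Pinelis (1994).

**Lemma 8.** *If $\xi_t$ are vector martingale differences with $\|\xi_t\|\le1$, and $\gamma_t$ are predictable scalars, then*
$$\mathbb P\Big(\Big\|\sum_t\gamma_t\xi_t\Big\|\ge r,\ \sum_t\gamma_t^2\le\Gamma\Big)\le2e^{-r^2/(2\Gamma)}.$$

*Proof.* If $\mathbb E\zeta=0$ and $\|\zeta\|\le\gamma$, then $\|x+\zeta\|^2\le\|x\|^2+\gamma^2+2x^\top\zeta$. The right side lies between $(\|x\|-\gamma)^2$ and $(\|x\|+\gamma)^2$, and its mean is their midpoint. Since $\cosh\sqrt{\cdot}$ is convex and increasing,
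$$\mathbb E\cosh\|x+\zeta\|\le\cosh\|x\|\cosh\gamma\le e^{\gamma^2/2}\cosh\|x\|.$$
Thus $\cosh(\theta\|\sum\gamma_t\xi_t\|)\exp(-\theta^2\sum\gamma_t^2/2)$ is a supermartingale. Apply Markov's inequality with $\theta=r/\Gamma$. ∎

## B Proof of Theorem 1

Put $\varepsilon_t=y_t-\bar Xz_t$, $\mathcal C=\{t:\varepsilon_t=0\}$ and $H_S=\sum_{t\in S}z_tz_t^\top$. Add (4) at the two points $\bar X\pm hE$, divide by $2h$, and let $h\downarrow0$. The terms outside $\mathcal C$ are differentiable at $\bar X$ and cancel. Hence
$$\sum_{t\in\mathcal C}\|Ez_t\|\ge\|E\|_F\quad\text{for all }E. \tag{5}$$
Taking $E$ of rank one and using Cauchy–Schwarz gives $H_{\mathcal C}\succeq I/N$. We also have $n\le N$, $\|z_t\|\le1$ and $1\le\chi\le N$.

**One call of Descend.** Let $X^+=\mathrm{Descend}(X,r)$, and let $U$ be the projection of $\bar X$ onto the ball. The sampled subgradients $G_j=-Nu(y_t-X_jz_t)z_t^\top$ have norm at most $\chi$ and conditional mean in $\partial F(X_j)$. Telescoping $\|X_j-U\|_F^2$ gives
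$$\sum_{j\le K}\langle G_j,X_j-U\rangle\le r\chi\sqrt K.$$
Each summand lies in $[-2r\chi,2r\chi]$. By convexity and the Azuma–Hoeffding inequality, with probability at least $1-e^{-L}$,
$$F(X^+)-F(U)\le\frac{r\chi(1+\sqrt{8L})}{\sqrt K}\le\frac r4.$$
We then say that the call is *accurate*. For an accurate call, write $\eta=\|X-\bar X\|_F$.

- If $\eta\le r$, then $U=\bar X$, and (4) gives $\|X^+-\bar X\|_F\le r/4$.
- If $\eta>r$, then convexity and (4) give $F(U)\le F(X)-r$. Hence $F(X)-F(X^+)\ge3r/4$.

**One round.** Suppose that $\mathcal C\subseteq S$, that all calls are accurate, and that $\eta=\|X_B-\bar X\|_F>0$. By the second case above, every passing radius is at least $\eta$.

By (5), some $t\in\mathcal C$ has residual $\|y_t-X_Bz_t\|\in[\eta/N,\eta]$. Thus the list in Step (ii) contains a radius $r^*\in[2N\eta,2N^2\eta]$. Every radius $r\ge r^*$ passes, because $F(X_B)-F(\bar X)\le N\eta$. The lower end of the bisection therefore stays below $r^*$. The upper end has either passed or is $r_q\ge r^*$. Consequently, Step (ii) returns $r\in[\eta,2N^2\eta]$.

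After Step (iii),
$$\|X-\bar X\|_F\le r\le\frac{2N^2\eta}{(2N)^4}. \tag{6}$$
Thus Step (iv) deletes no index in $\mathcal C$, and it deletes every index with $\|\varepsilon_t\|>2r$.

**Progress.** We use a standard volume-sampling bound (Avron and Boutsidis, 2013). By Cramer's rule, $\det(Z_B)^2\|Z_B^{-1}\|_F^2$ is the sum of the squared minors of $Z_B$ of order $n-1$. Each such minor occurs for at most $N$ sets $B$. The Cauchy–Binet formula therefore gives
$$\mathbb E\|Z_B^{-1}\|_F^2\le N\operatorname{tr}H_S^{-1}\le nN^2.$$

Let $\Delta=\max_{t\in B}\|\varepsilon_t\|$. Given $S$, let $\theta$ be the smallest number with $\mathbb P(\Delta\le\theta)\ge1/2$. Call the round *productive* if $\Delta\le\theta$ and $\|Z_B^{-1}\|_F^2\le4nN^2$. By Markov's inequality, this has probability at least $1/4$.

In a productive round, $0<\eta\le\sqrt n\,\Delta\|Z_B^{-1}\|_F\le2N^2\Delta$, so (6) gives $r\le\Delta/4$. The new pool is therefore contained in $S'=\{t\in S:\|\varepsilon_t\|<\theta\}$. By Cauchy–Binet,
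$$\frac{\det H_{S'}}{\det H_S}=\mathbb P(\Delta<\theta)\le\frac12.$$
Since $N^{-n}\le\det H_S\le1$, the determinant can be halved at most $n\log_2N$ times.

Once $\bar X$ has been drawn or a call has been inaccurate, declare all remaining rounds productive. Every round is then productive with conditional probability at least $1/4$. By Chernoff's bound, more than $n\log_2N$ rounds are productive, except with probability $e^{-L}$. There are $\mathcal O(nL^2)$ calls in total. If they are all accurate, $\bar X$ must have been drawn. It is selected because it uniquely minimizes $F$.

**Cost.** To draw $B$, transform the pool so that $H_S=I$. Then, $n$ times, choose a vector with probability proportional to its squared length and project all vectors onto its orthogonal complement. This gives the required law (Hough et al., 2006) in $\mathcal O(Nn^2)$ operations. The rest of a round costs $\mathcal O(n^3+(K+N)nkL)$. Summing over $\mathcal O(nL)$ rounds proves the theorem. ∎

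## C Proof of Theorem 2

Condition on $\mathcal F_{m-1}$ with $s>0$, and regard $\Pi$ as drawn in advance. Time indices lie in $[m,2m)$ unless stated otherwise. By construction, $\|v_t\|_{M_t^{-1}}^2\le\tau$. Hence $\|z_t\|^2\le\tau$, and $\sum_tz_tz_t^\top\preceq I$ follows from the definition of $M_{2m}$.

**The projection preserves the margin.** Let $\beta_t=\mathbb E[u(\Pi\bar d_t)\mid\mathcal F_t,\Pi]$. We claim that, except with probability $me^{-L}$,
$$\|\beta_t\|\le1-p-a\quad\text{for all }t. \tag{7}$$
This is immediate if $\Pi=I$. Otherwise, let $\nu_t$ be the conditional law of $u(\bar d_t)$, restricted to the unit sphere. Since $\|u(\Pi\zeta)-\Pi\zeta\|\le\big|\|\Pi\zeta\|-1\big|$,
$$\|\beta_t\|\le\big\|\Pi\,\mathbb E[u(\bar d_t)\mid\mathcal F_t]\big\|+\int\big|\|\Pi\zeta\|-1\big|\,d\nu_t(\zeta).$$
Given $\mathcal F_t$, the right side is $2$-Lipschitz in $\Pi$ for the Frobenius norm. Its mean is at most $1-p-\alpha+\sqrt{2/k}$. By Gaussian concentration, it exceeds its mean by more than $2\sqrt{2L/k}$ with probability at most $e^{-L}$. Since $3\sqrt{2L/k}\le a\le\alpha/2$, the claim follows.

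**Centered subgradients.** For the analysis only, draw independent Bernoulli variables $\omega_t$ with mean $a/(1-p)$. Let $\mathcal G_t$ be generated by $\mathcal F_t$, $\Pi$ and $(\omega_i)_{i<t}$. Define
$$c_t=\omega_t\mathbf 1\{\bar d_t=0\},\qquad \xi_t=u(\Pi\bar d_t)-\frac{(1-\omega_t)\mathbf 1\{\bar d_t=0\}}{1-p-a}\,\beta_t.$$
If the inequality in (7) fails at time $t$, which is a $\mathcal G_t$-measurable event, set $\xi_t=0$ instead. Then
$$\mathbb E[c_t\mid\mathcal G_t]=a,\qquad\mathbb E[\xi_t\mid\mathcal G_t]=0,\qquad\|\xi_t\|\le1.$$
On (7), $\xi_t$ is a subgradient of the norm at $\Pi\bar d_t$. Also, $c_t=1$ implies $\bar d_t=0$ and $\xi_t=0$. Thus, for every $E\in\mathbb R^{k\times n}$,
$$F(\bar X+ER)-F(\bar X)\ge\sum_tc_t\|Ev_t\|-\sum_t\xi_t^\top Ev_t. \tag{8}$$

**Expansion in earlier undisturbed states.** Let $b_j=\sqrt a\,s\,e_j$, where $e_1,\dots,e_n$ is the standard basis, and set
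$$P_t=\sum_{j=1}^nb_jb_j^\top+\sum_{i<t}c_iv_iv_i^\top.$$
Lemma 7 with $V_t=c_tv_tv_t^\top$ shows that, except with probability $n(m+1)^2e^{-L}$,
$$P_t\succeq(a/2-\tau L)M_t\succeq\tfrac a4M_t\qquad(m\le t\le2m). \tag{9}$$
Substituting $v_t=P_tP_t^{-1}v_t$ gives
$$\sum_t\xi_t^\top Ev_t=\sum_ic_ih_i^\top Ev_i+\sum_{j=1}^ng_j^\top Eb_j, \tag{10}$$
where $h_i=\sum_{t>i}(v_t^\top P_t^{-1}v_i)\xi_t$ and $g_j=\sum_t(v_t^\top P_t^{-1}b_j)\xi_t$. The coefficients in these sums are predictable.

To bound the sums, fix $i\in[m,2m]$ and a $\mathcal G_i$-measurable vector $b$ with $\|b\|_{P_i^{-1}}\le1$. For $t\ge i$, put
$$\gamma_t=v_t^\top P_t^{-1}b\;\mathbf 1\{P_t\succeq aM_t/4\}.$$
When the indicator equals one, $\gamma_t^2\le\|v_t\|_{P_t^{-1}}^2\le4\tau/a\le1/L$. The Sherman–Morrison formula gives $c_t\gamma_t^2\le2b^\top(P_t^{-1}-P_{t+1}^{-1})b$. Hence $\sum_tc_t\gamma_t^2\le2$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, we also have $\mathbb E[e^{L\gamma_t^2(a/2-c_t)}\mid\mathcal G_t]\le1$. Except with probability $e^{-L}$, it follows that $\sum_t\gamma_t^2(a/2-c_t)\le1$, and therefore $\sum_t\gamma_t^2\le6/a$. Lemma 8 now gives $\|\sum_t\gamma_t\xi_t\|\le\sqrt{12L/a}$, except with total probability $3e^{-L}$.

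Apply this bound to each $b_j$ at time $m$, and to each normalized $v_i$ at time $i+1$. On (9), except with probability $3(m+n)e^{-L}$,
$$\|g_j\|\le\sqrt{12L/a},\qquad\|h_i\|\le\sqrt{12L/a}\,\sqrt{4\tau/a}<\tfrac12. \tag{11}$$

**Sharpness.** Suppose that (7), (9) and (11) hold, and that Step (ii) is passed. Put $\eta=\|ER\|_F$. Then $s\|E\|_F\le\eta/(10\sqrt n)$ and $\|Ev_t\|\le\sqrt\tau\,\eta$. By (9),
$$\sum_tc_t\|Ev_t\|^2\ge\frac a4\eta^2-as^2\|E\|_F^2\ge\frac a5\eta^2.$$
Therefore $\sum_tc_t\|Ev_t\|\ge a\eta/(5\sqrt\tau)=2\sqrt{2L}\,\eta$. Combining (8), (10) and (11),
$$F(\bar X+ER)-F(\bar X)\ge\frac12\sum_tc_t\|Ev_t\|-\sqrt{12Ln}\,s\|E\|_F\ge(\sqrt2-\sqrt{0.12})\sqrt L\,\eta\ge\eta.$$
None of the exceptional events depends on $E$, so (4) holds. ∎

## D Proof of Theorem 3

Put $\bar\sigma=\sigma\sqrt L$. By (2), $\bar\sigma\ge\lambda$. Except with probability $2(2m+1)e^{-L}$,
$$\|x_0\|\le\bar\sigma\quad\text{and}\quad\|\bar d_t\|\le\bar\sigma\ \text{ for all }t<2m. \tag{12}$$
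On this event, Assumption 3 gives $\|x_t\|\le(t+1)\bar\sigma$.

**Truncated excitation.** We claim that
$$\mathbb E\big[x_{t+1}x_{t+1}^\top\mathbf 1\{0<\|\bar d_t\|\le\bar\sigma\}\mid\mathcal F_t\big]\succeq\tfrac12p\lambda^2I. \tag{13}$$
Fix a unit vector $\zeta$, and condition on $\mathcal F_t$ and $\bar d_t\ne0$. If $|\zeta^\top\bar Ax_t|\ge2\bar\sigma$, then $|\zeta^\top x_{t+1}|\ge\lambda$ whenever $\|\bar d_t\|\le\bar\sigma$, an event of probability at least $1/2$. Otherwise, truncation removes at most
$$9\,\mathbb E\big[\|\bar d_t\|^2\mathbf 1\{\|\bar d_t\|>\bar\sigma\}\big]\le18\sigma^2Le^{-L}\le\lambda^2/2$$
from the second moment, because $e^L\ge m\ge36\kappa^2L$. This proves (13).

**The number of kept states.** If $\|x_t\|<\lambda/2$ and $\|\bar d_t\|\le\bar\sigma$, then $\|x_{t+1}\|\le2\bar\sigma$. On $\{\|x_t\|<\lambda/2\}$, (13) therefore implies
$$\mathbb P(\|x_{t+1}\|\ge\lambda/2\mid\mathcal F_t)\ge\frac p{16\kappa^2L}.$$
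Thus $\max_{t<m}\|x_t\|\ge\lambda/2$, except with probability $e^{-L}$. Together with (12), this gives
$$\frac\lambda{2m^2}\le s\le\frac{\bar\sigma}m,\qquad\frac{\|x_t\|}s\le4m^3\kappa\sqrt L\le m^4\quad(t<2m).$$
It follows that $M_{2m}\preceq m^9s^2I$. Each kept state multiplies $\det M_t$ by $1+\tau$. Hence $(1+\tau)^N\le m^{9n}$, and so $N\le nL/\tau$.

**Growth of the ellipsoid.** The matrix $M_t$ is $\mathcal F_{t-1}$-measurable. Put $\bar V_t=\mathbb E[v_tv_t^\top\mid\mathcal F_{t-1}]$. By Lemma 7, except with probability $n(m+1)^2e^{-L}$,
$$M_T\succeq\frac14\sum_{m\le t<T}\bar V_t\qquad(m\le T\le2m). \tag{14}$$

Take $J=\lceil\log_2(101n)\rceil\le L$ consecutive intervals of length $\ell=\lfloor m/J\rfloor$, starting at time $m$. The hypothesis on $m$ and (2) give
$$\ell\ge\frac{576\kappa^2L}{p\tau}\ge2N,\qquad101ns^2\le\frac{p\lambda^2}8.$$
Suppose that interval $j\in\{0,\dots,J-1\}$ starts with $M_t\succeq\nu I$, where $\nu=2^js^2\le p\lambda^2/8$. We show that the matrix $M'$ at its end satisfies $M'\succeq2\nu I$.

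Call a time $t$ in this interval *regular* if $\|\bar Ax_{t-1}\|_{M_t^{-1}}\le2\bar\sigma/\sqrt\nu$. At any other time, (12) gives $\|x_t\|_{M_t^{-1}}>\bar\sigma/\sqrt\nu\ge1$, so the state is kept. Thus at least $\ell-N\ge\ell/2$ times are regular.

On the $\mathcal F_{t-1}$-measurable event that $t$ is regular and $M_t\succeq\nu I$, we have
$$v_tv_t^\top\succeq\frac{\tau\nu}{9\bar\sigma^2}\Big(x_tx_t^\top\mathbf 1\{\|\bar d_{t-1}\|\le\bar\sigma\}-M_t\Big).$$
Indeed, a discarded state satisfies $x_tx_t^\top\preceq M_t$. A kept state with $\|\bar d_{t-1}\|\le\bar\sigma$ satisfies $\|x_t\|_{M_t^{-1}}\le3\bar\sigma/\sqrt\nu$. Taking conditional expectations and using (13), we obtain on the same event
$$\bar V_t\succeq\frac{\tau\nu}{9\bar\sigma^2}\Big(\frac{p\lambda^2}2I-M_t\Big).$$

Suppose that a unit vector $\zeta$ has $\zeta^\top M'\zeta<2\nu$. Then $\zeta^\top M_t\zeta\le p\lambda^2/4$ throughout the interval, and (14) yields
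$$\zeta^\top M'\zeta\ge\frac14\cdot\frac\ell2\cdot\frac{\tau\nu p}{36\kappa^2L}\ge2\nu,$$
a contradiction. By induction, $M_{2m}\succeq2^Js^2I\succ100ns^2I$. ∎

## E Proof of Theorem 4 and Corollary 6

Outside Algorithm 1, a run of Algorithm 2 costs $\mathcal O(mn^2)$, using rank-one updates of $M_t^{-1}$. A block therefore costs $\mathcal O((mn^2+W_m)\log m)=\mathcal O(m^2n^2)$. Spreading this work over $2m$ measurements gives the stated cost.

Let $a^*$ be the power of two in $(\alpha/4,\alpha/2]$. Consider a block with
$$m\ge C\kappa^2L^4/(p\alpha^2). \tag{15}$$
Then $a^*$ is among the guesses.

For each guess $a\le a^*$, Theorems 1 and 2 show that, except with probability $\mathcal O(m^3+nL^2)e^{-L}$, any set $B$ used in Step (v) satisfies $X_B=\Pi\bar AR$. This implies $\Pi\bar d_t=0$ for $t\in B$. Since $\Pi$ is the identity or an independent Gaussian matrix, almost surely $\bar d_t=0$ for $t\in B$. The states indexed by $B$ form a basis, so Step (v) returns $\bar A$.

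For $a=a^*$, Theorem 3 shows that Step (iv) is reached with $N=\mathcal O(nL^2/\alpha^2)$. Hence $\chi^2\le N^2\tau=\mathcal O(n^2L^3/\alpha^2)$. By Theorem 1, that step needs
$$\mathcal O(n^4kL^6/\alpha^2)=\mathcal O(n^4L^7/\alpha^4) \tag{16}$$
operations. By (2) and (15), this is at most $W_m$. Thus $a^*$ does not abandon, the selected guess is at most $a^*$, and the block outputs $\bar A$.

Since $e^{-L/2}\le(\delta/m)^6$, the failure probability of the block is $\mathcal O(m^4L^2)e^{-L}=\mathcal O(\delta/m^2)$. This is at most $\delta/m$ for large $C$, and these bounds sum to at most $\delta$ over the powers of two. The estimate at time $T$ comes from a block with $m>T/8$. After increasing $C$ in Theorem 4, its condition on $T$ implies (15). This proves the theorem.

For Corollary 6, the first expression in (16) is at most $mn^2$ once $m\ge Cn^2\min\{n,\alpha^{-2}\}L^7/\alpha^2$. Block $m$ now costs $\mathcal O(mn^2\log m)$, so it is finished by time $\mathcal O(m\log m)$. The rest of the proof is unchanged. ∎

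## F Proof of Theorem 5

Let $\alpha=1-p$, $h=\alpha/2$, $\sigma=2$, $\lambda=2/\kappa$ and $\omega=(n-1)p\lambda^2\le p/4$. Consider the two matrices $\bar A=\pm h\,e_1e_2^\top$, with $x_0=0$. We specify the disturbances through the law of the next state.

From every state, the next state equals each of $\pm e_2,\dots,\pm e_n$ with probability $p\lambda^2/2$. These outcomes have total probability $\omega$.

If $x_t\ne\pm e_2$, then $\bar Ax_t=0$. The remaining outcomes are $0$, with probability $\alpha$, and $\pm e_1$, each with probability $(p-\omega)/2$.

If $x_t=\pm e_2$, write $\bar Ax_t=hv$ with $v\in\{\pm e_1\}$. Put
$$\alpha'=\alpha\mathbf 1\{\alpha\le\tfrac1{10}\},\qquad q=p-\omega-\alpha',\qquad g=\alpha'+\frac{\omega h}{\sqrt{1+h^2}}.$$
Since $\alpha'\le p/9$, we have $q\ge p/2$ and $g\le\min\{p/4,2\alpha\}$. The remaining outcomes are as follows.

| Next state | $hv$ | $-hv$ | $v$ | $-v$ |
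|---|---|---|---|---|
| Probability | $\alpha$ | $\alpha'$ | $(q+g)/2$ | $(q-g)/2$ |

In both cases the disturbance is nonzero with probability $p$, and its length is at most $3/2$. Its direction has mean zero. This follows from symmetry in the first case, and from $g-\alpha'-\omega h/\sqrt{1+h^2}=0$ in the second. Given an attack, the second-moment matrix of the next state is diagonal. Its first entry is at least $1/2\ge\lambda^2$, and the others equal $\lambda^2$. Assumptions 1–4 therefore hold.

The transition laws of the two systems differ only at $\pm e_2$, where $v$ changes sign. Each step enters this pair of states with probability $p\lambda^2$.

If $\alpha\le1/10$, the two laws only exchange the probabilities $(q\pm g)/2$. Their Kullback–Leibler divergence is
$$g\log\frac{q+g}{q-g}\le\frac{2g^2}{q-g}\le36\alpha^2.$$
By the chain rule, the divergence between the trajectories is at most $36\alpha^2p\lambda^2T$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Bretagnolle and Huber, 1979).

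If $\alpha>1/10$, the two trajectory laws agree on the event that $\pm e_2$ is never visited. The error probabilities then sum to at least $(1-p\lambda^2)^T\ge e^{-2p\lambda^2T}\ge e^{-200\alpha^2p\lambda^2T}$.

In either case, $2\delta\ge\frac12e^{-200\alpha^2p\lambda^2T}$. Substituting $\lambda^2=4/\kappa^2$ proves the theorem. ∎
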